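# Constrained Decentralized Optimization with Fewer Bits: a Metric Entropy Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized methods for constrained learning typically exchange $d$-dimensional vectors in every round, even when the constraints give the solution a short description. We ask whether the traffic can be reduced to the length of that description. We consider workers on a connected network with shared randomness, smooth convex losses, stochastic gradients, and private compact convex constraint sets in Euclidean space.

We first give a sketched primal-dual sliding method that uses $O(1/\sqrt\varepsilon+\sigma^2/\varepsilon^2)$ samples and $O(1/\varepsilon^2)$ linear optimization (LO) calls per worker, and $O(1/\varepsilon)$ passes over a spanning tree. It sends $\tilde O(1/\varepsilon+\min\{w^2/\varepsilon^2,w\sqrt d/\varepsilon\})$ bits per tree edge, where $w$ bounds the Gaussian widths of the sets.

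Our main result concerns private sets inside an arbitrary public compact convex set with metric entropy $H$. With unrestricted local computation, $\tilde O(1/\varepsilon+\sup_{r\gtrsim\varepsilon}rH(r)/\varepsilon)$ bits per tree edge suffice. Consequently, when $H(r)$ grows like $r^{-\alpha}$ with $\alpha\ge1$, solving the problem costs no more bits than announcing its solution, up to logarithmic factors, and this is optimal. In high dimension this covers the $\ell_1$ ball, the nuclear norm ball, the Birkhoff polytope and bounded monotone sequences. For these four sets, the LO-based method itself attains the bound.

## 1 Introduction

Large models are often trained by workers that keep their data locally and talk only to their neighbors. We study the constrained problem

$$f^*=\min_{x\in\mathcal X_1\cap\dots\cap\mathcal X_m}\ \frac1m\sum_{i=1}^m f_i(x).\tag{1}$$

The $m\ge2$ workers are the nodes of a connected graph of diameter $\Delta$. Worker $i$ accesses the convex loss $f_i$ through a data oracle that returns stochastic gradients. It accesses the compact convex set $\mathcal X_i\subset\mathbb R^d$ through an LO oracle. The intersection is nonempty, and $d$ is large.

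Each worker keeps a local copy $x^{(i)}\in\mathcal X_i$. Write $\mathbf x=(x^{(1)},\dots,x^{(m)})$, and let $\Pi$ subtract the network mean from every copy. Then (1) becomes

$$\min_{\mathbf x\in\prod_i\mathcal X_i}F(\mathbf x):=\frac1m\sum_{i=1}^m f_i(x^{(i)})\quad\text{s.t.}\quad\Pi\mathbf x=0.\tag{2}$$

Nguyen, Li and Zhao [1] address this problem with inexact primal-dual sliding (I-PDS). Their method uses $O(1/\sqrt\varepsilon+\sigma^2/\varepsilon^2)$ samples, $O(1/\varepsilon^2)$ LO calls and $O(1/\varepsilon)$ rounds. Every round moves full vectors, so a link carries on the order of $d/\varepsilon$ real numbers.

The sets that motivate projection-free methods are much smaller than their dimension suggests. Suppose several institutions fit a common $n\times n$ matrix in the nuclear norm ball, each under its own additional restrictions. An $\varepsilon$-accurate answer can be written with about $n/\varepsilon^2$ bits, whereas one message of I-PDS has $n^2$ entries.

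In general, the length of the answer is the metric entropy of the set, and no protocol can use fewer bits than that. This leads to our question: *when can workers find the solution with as few bits as they would need to announce it?*

### 1.1 Related works

I-PDS combines primal-dual sliding [2] with conditional gradient sliding [3]. An earlier decentralized Frank–Wolfe method appears in [4]. Tsitsiklis and Luo [5] initiated the study of the bit complexity of convex optimization. On a cube, they proved a counting lower bound that is linear in $d$ and an upper bound that is roughly quadratic. Later bit complexity bounds [6, 7, 8] and compressed gradient methods [9, 10] are also stated in terms of the dimension.

Several works exploit particular structure:

- Frank–Wolfe atoms serve as messages in [11].
- Sparsified iterates give sublinear communication for learning norm-bounded linear models from i.i.d. data [12].
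- Shared random directions are used in [13, 14]. In [13], the saving comes from a small Hessian trace.
- Gaussian width controls the size of a one-shot sketch for constrained least squares [15].
- Coordinate sampling gives $\varepsilon^{-2}$ rates for games on the simplex [16]. Variance reduction [17] gives a geometric mean of exact and sampled costs, analogous to our term $w\sqrt d/\varepsilon$.

We know of no earlier result that bounds the bit complexity of (1) by the entropy of a general domain in the way obtained here.

Our proofs use several known ideas. The sliding structure and the extrapolated multiplier come from [2, 3, 18]. Gaussian perturbation as a smoothing device comes from online learning [19]. Lemma 5 is a known estimate [20, Ch. 9; 21], for which we include a short proof. Lemma 7 adapts an argument of Milman and Szarek [22].

### 1.2 Our Contributions

Below, $\delta=\varepsilon/\Lambda$ is the consensus tolerance, where $\Lambda$ is the penalty in Definition 1. The notation $\tilde O(B)$ hides powers of $\log(mB)$ and no other dependence on $d$ or on the graph. All algorithms use shared randomness and a spanning tree.

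**First**, we give a projection-free method with the same orders in $\varepsilon$ as I-PDS for samples, LO calls and rounds in the convex case. Its traffic is governed by the Gaussian widths of the private sets (Theorem 1 and Corollary 1). The workers need only a common enclosing ball and a bound on these widths.

**Second**, for every public compact convex set $\mathcal X$ containing the private sets, we bound the traffic by the metric entropy of $\mathcal X$ (Theorem 2). This can be polynomially smaller than the width bound. The general statement allows unrestricted local computation. If the entropy is $O(r^{-\alpha})$ at all scales with $1\le\alpha<2$, the LO oracles suffice.

**Third**, this upper bound meets the counting lower bound, up to logarithms, whenever the entropy exponent is at least one (Theorem 3 and Corollary 2). This determines the worst-case total number of bits on every connected graph. With unrestricted local computation, the same conclusion holds for nonsmooth Lipschitz losses on a shared domain (Corollary 3).

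| Public set $\mathcal X$ | I-PDS: reals per edge | This paper: bits per tree edge | Matching lower bound for |
|---|---|---|---|
| $\ell_1$ ball | $O(d/\delta)$ | $\tilde O(\delta^{-2}\log d)$ | $\delta\ge d^{-1/3}$ |
| Nuclear norm ball, $n\times n$ | $O(n^2/\delta)$ | $\tilde O(n\delta^{-2})$ | $\delta\ge n^{-1/2}$ |
| Birkhoff polytope, $n\times n$ | $O(n^2/\delta)$ | $\tilde O(\delta^{-2}n\log n)$ | $\delta\ge n^{-1/3}$ |
| Bounded monotone sequences | $O(d/\delta)$ | $\tilde O(\delta^{-1})$ | $\delta\ge d^{-1}$ |

*Table 1. Traffic for private subsets of $\mathcal X$, scaled to unit radius, with $\delta$ below an absolute constant. Graph factors for I-PDS are suppressed. The lower bounds concern total bits divided by $m$. All four upper bounds use only the LO oracles. See Appendix A.*

### 1.3 Organization of the paper

Section 2 describes the method. Section 3 states the guarantees and outlines their proofs, and Section 4 discusses their limits. Appendix A treats the examples, and Appendix B contains the complete proofs.

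## 2 Algorithms

Norms are Euclidean. For tuples we use $\langle\mathbf a,\mathbf b\rangle=\frac1m\sum_i\langle a^{(i)},b^{(i)}\rangle$, so $\|\Pi\mathbf x\|$ is the root mean square disagreement. The Gaussian width of a compact set $K$ is

$$w(K)=\mathbb E\max_{x\in K}\langle\gamma,x\rangle,\qquad\gamma\sim N(0,I).$$

Let $D$ be the diameter of a known ball, centered at the origin, that contains every $\mathcal X_i$. A *system of bands* consists of orthogonal projections $P_1,\dots,P_J$ onto mutually orthogonal subspaces, of dimensions $d_j$, and numbers $w_j\in(0,D\sqrt{d_j}]$ such that

$$w(P_j\mathcal X_i)\le w_j\quad\text{for all }i,j.$$

Put $P=\sum_jP_j$ and $\Pi_j=P_j\Pi$, with $P_j$ acting on each copy. The simplest system has $J=1$ and $P_1=I$.

The only communication primitive is $\operatorname{Dev}$. Each worker holds a scalar and rounds it to a multiple of $h$. The resulting integers are added up a breadth-first spanning tree, and the total is sent back down. Each worker obtains its own scalar minus the network mean, with error at most $h$. For a vector in band $j$, we apply $\operatorname{Dev}$ to its $d_j$ coordinates in a fixed orthonormal basis.

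The multiplier of the consensus constraint is proportional to the disagreement between the running sums $s_t$ of the iterates. In band $j$, the workers exchange a snapshot of this sum once every $p_j$ iterations. In between, they exchange only $n_j$ Gaussian measurements of the increment since the last snapshot. A band with period $p_j=R$ never has a snapshot sent.

**Algorithm 1: Sketched primal-dual sliding at worker $i$**

Put $R_k=Mk(k+1)/2$, $R=R_N$ and $I_k=\{R_{k-1}+1,\dots,R_k\}$. Choose $z_0\in\mathcal X_i$, and set $u_0=z_0$ and $s_0=\theta_0=0$.

For $k=1,\dots,N$:

1. Set $\underline x_k=(s_{R_{k-1}}+kMu_{k-1})/R_k$. Let $g_k$ be the mean of $b$ stochastic gradients of $f_i$ at $\underline x_k$.

2. For each $t\in I_k$:

   (a) Set $y_{0,t}=g_k+\frac{4L}{k}(z_{t-1}-u_{k-1})$.

   (b) For each band $j$, let $\tau$ be the largest multiple of $p_j$ that is smaller than $t$. Set
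   $$e_{j,t}=s_{t-1}-s_\tau+z_{t-1},\qquad c_{j,t}=1-\frac{t-1-\tau}{p_j}.$$
   Draw fresh shared vectors $\gamma_1,\dots,\gamma_{n_j}\sim N(0,P_j)$, and compute
   $$\hat y_{j,t}=\kappa\operatorname{Dev}(P_js_\tau)+\frac{\kappa(1+c_{j,t})}{n_j}\sum_{a=1}^{n_j}\operatorname{Dev}(\langle\gamma_a,e_{j,t}\rangle)\,\gamma_a.\tag{3}$$
   The first term is zero for $\tau=0$. Otherwise it is computed once for each $\tau$ and stored.

   (c) With $\hat y_t=y_{0,t}+\sum_j\hat y_{j,t}$, set
   $$(x_t,z_t)=\operatorname{PCG}(\theta_{t-1}+\hat y_t,\ z_{t-1}),$$
   $$\theta_t=\theta_{t-1}+\hat y_t+\beta(z_t-z_{t-1}),\qquad s_t=s_{t-1}+x_t.$$

3. Set $u_k=\frac1{kM}\sum_{t\in I_k}z_{t-1}$.

Output $\bar x=s_R/R$.

**Algorithm 2: Perturbed conditional gradient procedure $\operatorname{PCG}(\theta,z)$**

Set $q_1=z$. For $l=1,\dots,R$, draw a fresh $\gamma\sim N(0,I)$, put $\xi=\sum_j\eta_jP_j\gamma$, and compute

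$$v_l\in\arg\min_{v\in\mathcal X_i}\langle\theta+\beta(q_l-z)+\xi,\ v\rangle,\qquad q_{l+1}=q_l+\frac{v_l-q_l}{R}.$$

Return $\big(\frac1R\sum_{l=1}^Rv_l,\ \frac1R\sum_{l=1}^Rq_l\big)$.

The data queries and the output are convex combinations of points of $\mathcal X_i$, so they are locally feasible.

Two features make the sketches harmless. The noise in (3) has variance proportional to $d_j$, but the perturbation $\xi$ makes its effect depend on $w_j$ instead. The extra weight $c_{j,t}$, which decays between snapshots, produces a gain that cancels the remaining effect.

## 3 Main results

We begin with the accuracy criterion and the measure of size for the domain.

**Definition 1.** Fix $\Lambda>0$. A random point $\mathbf x\in\prod_i\mathcal X_i$ is an *$\varepsilon$-solution* if

$$\mathbb E\big[F(\mathbf x)-f^*+\Lambda\|\Pi\mathbf x\|\big]\le\varepsilon.$$

If (2) has a Lagrange multiplier of norm at most $\Lambda-1$, then $F(\mathbf x)-f^*\ge-(\Lambda-1)\|\Pi\mathbf x\|$. The expected primal and consensus gaps are then both at most $\varepsilon$. This gives the criterion of [1], up to the normalization of the objective and of the Laplacian residual. Our theorems do not require a multiplier to exist.

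**Definition 2.** For a compact convex set $\mathcal X$, its *metric entropy* $H(r)$ is the natural logarithm of the least number of balls of radius $r$, centered in $\mathcal X$, that cover it. For $0<\rho\le D$, put

$$\overline H(\rho)=\frac D\rho+\sup_{r\ge\rho}\frac r\rho H(r).$$

**Assumption 1.** Each $f_i$ is convex and $L$-smooth on $\mathcal X_i$, and $0<\varepsilon\le LD^2\le\Lambda D$.

These inequalities can be arranged by increasing $L$ and $\Lambda$. We write $\delta=\varepsilon/\Lambda$.

**Assumption 2.** Given the past, the samples in a batch are independent and unbiased, and each has mean squared error at most $\sigma^2$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and fix a system of bands. Set*

$$N=\big\lceil4D\sqrt{L/\varepsilon}\big\rceil,\qquad b=1+\Big\lfloor\frac{2N\sigma^2}{L\varepsilon}\Big\rfloor,\qquad\kappa=\frac\Lambda D,\qquad\beta=4\kappa+8L.$$

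*Let $M$ be the least positive integer for which $R\ge150D/\delta$, and set*

$$p_j=\min\Big\{R,\Big\lceil\frac{D\sqrt{d_j}}{w_j}\Big\rceil\Big\},\quad n_j=\Big\lceil\frac{Jp_jw_j^2}{D^2}\Big\rceil,\quad\eta_j=\frac{24\kappa p_jw_j}{n_j},\quad h=\frac{\varepsilon}{20\kappa R\sum_jw_j}.$$

*Then, for every $\mathbf x^*\in\prod_i\mathcal X_i$ with $P\Pi\mathbf x^*=0$, the output of Algorithm 1 satisfies*

$$\mathbb E\big[F(\bar{\mathbf x})-F(\mathbf x^*)+\Lambda\|P\Pi\bar{\mathbf x}\|\big]\le\varepsilon.\tag{4}$$

*In particular, it is an $\varepsilon$-solution when $P=I$. The costs are as follows.*

- *Each worker makes $O(D\sqrt{L/\varepsilon})$ data accesses, draws $O(D\sqrt{L/\varepsilon}+\sigma^2D^2/\varepsilon^2)$ samples, and makes $O(D^2/\delta^2)$ LO calls.*
- *There are $O(\Delta D/\delta)$ communication rounds.*
- *Each tree edge carries $O(W\log(mW))$ bits in expectation, where*

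$$W=J\Big(\frac D\delta+\sum_{j=1}^J\min\Big\{\frac{w_j^2}{\delta^2},\frac{w_j\sqrt{d_j}}{\delta}\Big\}\Big).\tag{5}$$

A single band gives the following bound.

**Corollary 1.** *Under Assumptions 1 and 2, suppose $w(\mathcal X_i)\le w$ for all $i$, with $w>0$ known. Then Algorithm 1 finds an $\varepsilon$-solution with the costs above and*

$$W\le\frac D\delta+\min\Big\{\frac{w^2}{\delta^2},\frac{w\sqrt d}{\delta}\Big\}.$$

Our main theorem replaces the width by the entropy. Here $\mathcal X$ is known to all workers and lies in the ball of diameter $D$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and every $\mathcal X_i$ is contained in a compact convex set $\mathcal X$ with metric entropy $H$.*

*(a) Let $B=\overline H(\delta/3)$. If each worker knows its set and local computation is unrestricted, an $\varepsilon$-solution can be found with*

$$O\big(B\log^7(2B)\log(mB)\big)$$

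*expected bits per tree edge. The bounds on data accesses, samples and rounds are those of Theorem 1.*

*(b) Suppose $H(r)\le A(D/r)^\alpha$ for all $r>0$, where $A\ge1$ and $1\le\alpha<2$. Then there are bands with $P=I$, computed from the public data, for which $W=O_\alpha(B\log^3(2B))$ with $B=A(D/\delta)^\alpha$. Algorithm 1 then uses only the original LO oracles, and all the bounds of Theorem 1 apply.*

For the lower bound, a protocol may use shared randomness, unlimited local computation and any number of rounds. Messages are self-delimiting bit strings. As usual, silence and timing carry no information: whether a worker expects another message, and from whom, is determined by what it has already seen.

**Theorem 3.** *On any connected graph, a protocol that finds an $\varepsilon$-solution for all instances with $\mathcal X_i\subseteq\mathcal X$ sends, on some instance, at least*

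$$\lfloor m/2\rfloor\big(\tfrac12H(12\delta)-1\big)$$

*bits in total, in expectation. This holds even when every $f_i$ is zero.*

This is the standard counting argument, as in [5]. It charges only for telling the workers the answer. Theorem 2 shows that for a large class of sets there is essentially no further cost.

**Corollary 2.** *In the setting of Theorem 2(a), let $A\ge1$, $\alpha\ge1$ and $c>0$. Suppose*

$$H(r)\le A(D/r)^\alpha\ \text{ for all }r\ge\delta/3,\qquad H(12\delta)\ge cA(D/\delta)^\alpha\ge4.$$

*Then the optimal worst-case expected total communication is $\tilde\Theta(mH(\delta))$ on every connected graph, with constants depending on $\alpha$ and $c$.*

The result also applies to the classical problem of minimizing a sum of Lipschitz functions.

**Corollary 3.** *Suppose all workers share the domain $\mathcal X$, worker $i$ knows a convex $G$-Lipschitz function $f_i$ on it, and local computation is unrestricted. For $0<\varepsilon\le GD$, the workers can agree on one point of $\mathcal X$ with expected suboptimality at most $\varepsilon$, using $\tilde O\big(m\overline H(\varepsilon/(8G))\big)$ expected bits in total. In the worst case, at least $\lfloor m/2\rfloor\big(\frac12H(12\varepsilon/G)-1\big)$ bits are necessary.*

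*Proof sketch for Theorems 1 and 2.* Let $\mathbf y_t=\mathbf y_{0,t}+\sum_j\mathbf y_{j,t}$ be the vector that the algorithm would use with exact communication, where

$$\mathbf y_{j,t}=\kappa\Pi_j\big[\mathbf s_\tau+(1+c_{j,t})\mathbf e_{j,t}\big].\tag{6}$$

**Step 1.** We bound $\sum_t\langle\mathbf y_t,\mathbf x_t-\mathbf x^*\rangle$ from above, using a Gaussian smoothing of the support function as a potential. Its Hessian has trace at most $w_j/\eta_j$ on band $j$. Sketching therefore costs a dimension-free multiple of $\sum_t\|\Pi_j\mathbf e_{j,t}\|^2$.

**Step 2.** We bound the same sum from below by the primal and consensus gaps. The decaying weights $c_{j,t}$ supply exactly the term needed to pay for Step 1. Balancing snapshots against sketches in each band gives (5).

**Step 3.** We turn entropy into bands. After an $O(\delta)$ distortion of $\mathcal X$, removing $2k$ suitable directions leaves width $\tilde O(\delta B/\sqrt k)$, for every $k\le B$. Each dyadic band, including the last one, then contributes $\tilde O(B)$ to (5). ∎

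**Remark.** Width alone does not give the right answer. Bounded monotone sequences have width of order one, so Corollary 1 gives $\tilde O(\delta^{-2})$ bits in high dimension. Theorem 2(b) gives the optimal $\tilde O(\delta^{-1})$.

## 4 Discussion

For domains with entropy exponent at least one, the traffic needed for decentralized convex optimization equals the description length of its solution, up to logarithms. Reaching this limit does not increase the order in $\varepsilon$ of the data accesses, samples or rounds used by primal-dual sliding.

The results have several limits:

- They do not determine the complexity for entropy exponents below one. On the Euclidean unit ball, our upper bound is $\tilde O(d/\delta)$, while the entropy is of order $d\log(1/\delta)$.
- The lower bounds use private sets or nonsmooth losses. Smooth losses on a shared set may need fewer bits.
- Theorem 2(a) makes no claim about local running time, and we do not bound the cost of computing the bands in Theorem 2(b).

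We have not optimized constants or logarithms, and we report no numerical experiments.

## Appendix A. Discussions on the entropy of common constraint sets

We verify Table 1.

**Upper bounds.** A polytope with $V$ vertices in the unit ball has width at most $\sqrt{2\ln V}$. The $n\times n$ nuclear norm ball has width at most $2\sqrt n$ [23]. Corollary 1 gives the first three rows, with the Birkhoff polytope scaled by $n^{-1/2}$.

The set $\{0\le x_1\le\dots\le x_d\le d^{-1/2}\}$ has $H(r)=O(1/r)$, uniformly in $d$ [24, Theorem 2.7.5]. Theorem 2(b) gives the last row.

**Lower bounds.** We apply Theorem 3 to the following estimates. In the first three, take $k=\lfloor(36\delta)^{-2}\rfloor$.

- *The $\ell_1$ ball.* Take $k$ blocks of $p=\lfloor d/k\rfloor$ coordinates, and place one entry $1/k$ in each block. Each of these $p^k$ vectors agrees in more than half of the blocks with at most $2^kp^{k/2}$ of them. Greedy packing gives $H(k^{-1/2}/3)\ge k\ln(\sqrt p/2)$.

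- *The nuclear norm ball.* For $k\le n$, it contains a Euclidean ball of radius $k^{-1/2}$ in the space of matrices supported on $k$ columns. Comparing volumes gives $H(k^{-1/2}/3)\ge nk$.

- *The Birkhoff polytope.* Let $p=\lfloor n/k\rfloor$. Form a $k\times k$ array of $p\times p$ permutation matrices, divide it by $k$, and pad it with an identity block. There are at least $(p/e)^{k^2p}$ such matrices. Two that differ in at least half of the $k^2p$ block rows are at distance at least $(2k)^{-1/2}$ after scaling. The same packing argument gives $H(k^{-1/2}/3)\ge k^2p\ln(\sqrt p/(2e))$.

- *Monotone sequences.* For $k\le d$, take vectors that are constant on $k$ nearly equal blocks, with the $l$-th value in $d^{-1/2}[(l-1)/k,\,l/k]$. They form a $k$-dimensional box with sides at least $k^{-3/2}/\sqrt2$. Comparing volumes gives $H(c/k)\ge k$ for an absolute constant $c\in(0,1)$. Take $k=\lfloor c/(12\delta)\rfloor$.

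## Appendix B. Proof of key results

Sections B.1–B.3 use the setting of Theorem 1. Define

$$V=\sum_{t=1}^R\|\mathbf x_t-\mathbf z_{t-1}\|^2,\qquad E=\sum_{j=1}^J\frac{\kappa}{4p_j}\sum_{t=1}^R\|\Pi_j\mathbf e_{j,t}\|^2.$$

### B.1 Sketching error bounds

Fix a worker and omit its superscript. Let $v(\theta)$ be the answer of its LO oracle, which we take to be measurable. With $\xi$ as in Algorithm 2, define

$$\Psi(\theta)=\mathbb E_\xi\max_{x\in\mathcal X_i}\langle\theta+\xi,\ x^*-x\rangle.$$

This function is convex and nonnegative, and $x^*-\mathbb E_\xi v(\theta+\xi)$ is a subgradient at $\theta$. Moreover,

$$\Psi(0)\le\sum_j\eta_jw_j\le24\kappa D^2,\qquad\Psi(\theta+a)\le\Psi(\theta)+\max_{x\in\mathcal X_i}|\langle a,x^*-x\rangle|.\tag{7}$$

**Lemma 1.** *Let $\mu$ lie in the range of $P_j$, and let $\hat\mu=\frac1n\sum_{a=1}^n\langle\gamma_a,\mu\rangle\gamma_a$ with independent $\gamma_a\sim N(0,P_j)$. Then, for every $\theta$,*

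$$\mathbb E\Psi(\theta+\hat\mu-\mu)\le\Psi(\theta)+\frac{3w_j}{2\eta_jn}\|\mu\|^2.$$

*Proof.* Along band $j$, the function $\Psi$ is a Gaussian convolution and hence smooth. Let $\nabla_j^2\Psi\succeq0$ be its Hessian along that band. Differentiating the Gaussian density in the subgradient formula gives, at every $\theta$,

$$\operatorname{tr}\nabla_j^2\Psi(\theta)=\frac1{\eta_j}\mathbb E\langle P_j\gamma,\ x^*-v(\theta+\xi)\rangle\le\frac{w_j}{\eta_j}.\tag{8}$$

Assume $\mu\ne0$, and split each $\gamma_a$ into its components along $\mu$ and orthogonal to it. Then

$$\hat\mu-\mu=(Q-1)\mu+Z,$$

where $nQ$ is chi-squared with $n$ degrees of freedom. Given $Q$, the vector $Z$ is a centered Gaussian with covariance $\Sigma\preceq(Q\|\mu\|^2/n)P_j$.

Conditionally on $Q$, for any point $a$, the heat equation and (8) give

$$\mathbb E_Z\Psi(a+Z)-\Psi(a)=\frac12\int_0^1\mathbb E_Z\operatorname{tr}\big(\Sigma\,\nabla_j^2\Psi(a+\sqrt u\,Z)\big)\,du\le\frac{Qw_j}{2\eta_jn}\|\mu\|^2.$$

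Inequality (8) also bounds the operator norm of the Hessian. Since $\mathbb EQ=1$ and $\operatorname{Var}Q=2/n$, Taylor's theorem gives

$$\mathbb E\Psi(\theta+(Q-1)\mu)\le\Psi(\theta)+\frac{w_j}{\eta_jn}\|\mu\|^2.$$

Take $a=\theta+(Q-1)\mu$ and add the two bounds. ∎

**Lemma 2.**

$$\mathbb E\sum_{t=1}^R\langle\mathbf y_t,\mathbf x_t-\mathbf x^*\rangle\le(24\kappa+\beta)D^2+\frac{R\varepsilon}4+\mathbb E\Big[E-\frac\beta4V\Big].$$

*Proof.* Fix a worker and an iteration $t$. Write $z=z_{t-1}$ and

$$a_l=\theta_{t-1}+\hat y_t+\beta(q_l-z),\qquad a_0=\theta_{t-1}+\hat y_t-y_t.$$

Conditionally on everything before the $l$-th perturbation, the mean of $x^*-v_l$ is a subgradient of $\Psi$ at $a_l$. Therefore

$$\mathbb E\langle y_t+\beta(q_l-z),\ v_l-x^*\rangle\le\mathbb E[\Psi(a_0)-\Psi(a_l)].$$

The mean of $a_1,\dots,a_R$ is $\theta_t$. Averaging over $l$ and using convexity gives

$$\mathbb E\Big[\langle y_t,x_t-x^*\rangle+\frac\beta R\sum_l\langle q_l-z,v_l-x^*\rangle\Big]\le\mathbb E[\Psi(a_0)-\Psi(\theta_t)].\tag{9}$$

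*The inner sum.* We have $q_{R+1}-z=x_t-z_t$ and $\|q_{l+1}-q_l\|\le D/R$. Hence

$$\frac1R\sum_l\langle q_l-z,v_l-q_l\rangle=\sum_l\langle q_l-z,q_{l+1}-q_l\rangle\ge\frac12\|x_t-z_t\|^2-\frac{D^2}{2R}.$$

Jensen's inequality gives

$$\frac1R\sum_l\langle q_l-z,q_l-x^*\rangle\ge\langle z_t-z,z_t-x^*\rangle=\frac12\big(\|z_t-z\|^2+\|z_t-x^*\|^2-\|z-x^*\|^2\big).$$

Adding these, and using $\|x_t-z\|^2\le2\|x_t-z_t\|^2+2\|z_t-z\|^2$, we obtain

$$\frac1R\sum_l\langle q_l-z,v_l-x^*\rangle\ge\frac14\|x_t-z\|^2+\frac12\big(\|z_t-x^*\|^2-\|z-x^*\|^2\big)-\frac{D^2}{2R}.\tag{10}$$

*The communication error.* Let $\mu_j$ be this worker's component of $\kappa(1+c_{j,t})\Pi_j\mathbf e_{j,t}$. By (3) and (6), the difference $\hat y_t-y_t$ equals $\sum_j(\hat\mu_j-\mu_j)$ plus rounding errors.

We bound the effect of rounding with (7). Since $x^*\in\mathcal X_i$, we have $\mathbb E\max_x|\langle\gamma_a,x^*-x\rangle|\le2w_j$. Rounding the measurements in band $j$ therefore costs at most $4\kappa hw_j$.

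A snapshot is sent only if $p_j<R$, in which case $D\sqrt{d_j}\le Rw_j$. Rounding it costs at most $\kappa h\sqrt{d_j}D\le\kappa hRw_j$. The total rounding cost is at most $5\kappa hR\sum_jw_j=\varepsilon/4$.

The vectors $\theta_{t-1}$ and $\mu_j$ are fixed before the current measurements are drawn, and the bands use independent measurements. Applying Lemma 1 to one band at a time gives

$$\mathbb E\Psi(a_0)\le\mathbb E\Psi(\theta_{t-1})+\frac\varepsilon4+\sum_j\frac{6\kappa^2w_j}{\eta_jn_j}\,\mathbb E\|(\Pi_j\mathbf e_{j,t})^{(i)}\|^2.\tag{11}$$

The coefficient in the last sum equals $\kappa/(4p_j)$. Substitute (10) and (11) into (9), sum over $t$, and average over the workers. The claim follows from $\Psi\ge0$, from (7), and from $\|z_0-x^*\|\le D$. ∎

### B.2 Bounds on the consensus gap and the primal gap

**Lemma 3.** *On every run,*

$$\sum_{j=1}^J\sum_{t=1}^R\langle\mathbf y_{j,t},\mathbf x_t-\mathbf x^*\rangle\ge\frac{\kappa R^2}2\|P\Pi\bar{\mathbf x}\|^2+E-\kappa V.$$

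*Proof.* Fix $j$. Write $|\mathbf a|=\|\Pi_j\mathbf a\|$, $c_t=c_{j,t}\in(0,1]$ and $\mathbf a_t=\mathbf s_{t-1}-\mathbf s_\tau$. Then

$$\mathbf y_{j,t}=\kappa\Pi_j\big[(\mathbf s_{t-1}+\mathbf z_{t-1})+c_t(\mathbf a_t+\mathbf z_{t-1})\big],$$

and this vector is orthogonal to $\mathbf x^*$. We apply to both parts the identity

$$2\langle\Pi_j(\mathbf a+\mathbf z),\mathbf x\rangle=|\mathbf a+\mathbf x|^2-|\mathbf a|^2+|\mathbf z|^2-|\mathbf x-\mathbf z|^2.$$

In the first part, the first two terms telescope to $|\mathbf s_R|^2$.

For the second part, consider the iterations with a given $\tau$. The sequence $\mathbf a_t$ starts at zero and has increments $\mathbf x_t$, while $c_t$ decreases by $1/p_j$ at each step. Summation by parts gives

$$\sum_tc_t\big(|\mathbf a_t+\mathbf x_t|^2-|\mathbf a_t|^2\big)\ge\frac1{p_j}\sum_t|\mathbf a_t|^2.$$

Consequently,

$$\frac2\kappa\sum_t\langle\mathbf y_{j,t},\mathbf x_t\rangle\ge|\mathbf s_R|^2+\sum_t\Big(|\mathbf z_{t-1}|^2+\frac{|\mathbf a_t|^2}{p_j}\Big)-2\sum_t|\mathbf x_t-\mathbf z_{t-1}|^2.$$

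Since $\mathbf e_{j,t}=\mathbf a_t+\mathbf z_{t-1}$, the middle summand is at least $|\mathbf e_{j,t}|^2/(2p_j)$. Sum over $j$, using $\sum_j\|\Pi_j\mathbf a\|^2=\|P\Pi\mathbf a\|^2\le\|\mathbf a\|^2$. ∎

**Lemma 4.**

$$\mathbb E\sum_{t=1}^R\langle\mathbf y_{0,t},\mathbf x_t-\mathbf x^*\rangle\ge R\,\mathbb E[F(\bar{\mathbf x})-F(\mathbf x^*)]-2LMD^2-\frac{MN^3\sigma^2}{4Lb}-2L\,\mathbb EV.$$

*Proof.* Let $\hat{\mathbf x}_k$ be the mean of $\mathbf x_t$ over $I_k$, and let $\bar{\mathbf x}_k=\mathbf s_{R_k}/R_k$. Put $U_k=R_k[F(\bar{\mathbf x}_k)-F(\mathbf x^*)]$ and $U_0=0$. We have

$$\bar{\mathbf x}_k-\underline{\mathbf x}_k=\frac{kM}{R_k}(\hat{\mathbf x}_k-\mathbf u_{k-1}),\qquad\frac{(kM)^2}{2R_k}\le M.$$

Apply smoothness at $\underline{\mathbf x}_k$, and bound the linearization by $F$ at $\bar{\mathbf x}_{k-1}$ and at $\mathbf x^*$. This gives

$$U_k-U_{k-1}\le kM\langle\nabla F(\underline{\mathbf x}_k),\hat{\mathbf x}_k-\mathbf x^*\rangle+LM\|\hat{\mathbf x}_k-\mathbf u_{k-1}\|^2.$$

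The error $\mathbf g_k-\nabla F(\underline{\mathbf x}_k)$ has mean square at most $\sigma^2/b$, and its inner product with $\mathbf u_{k-1}-\mathbf x^*$ has mean zero. Young's inequality therefore gives

$$\mathbb E[U_k-U_{k-1}]\le\mathbb E\Big[\sum_{t\in I_k}\langle\mathbf g_k,\mathbf x_t-\mathbf x^*\rangle+2LM\|\hat{\mathbf x}_k-\mathbf u_{k-1}\|^2\Big]+\frac{k^2M\sigma^2}{4Lb}.\tag{12}$$

Next, use the identity

$$2\langle z-u,x-x^*\rangle=\|z-x^*\|^2+\|x-u\|^2-\|u-x^*\|^2-\|x-z\|^2.\tag{13}$$

Together with Jensen's inequality over $I_k$, it gives

$$\begin{aligned}\frac{4L}k\sum_{t\in I_k}\langle\mathbf z_{t-1}-\mathbf u_{k-1},\mathbf x_t-\mathbf x^*\rangle\ge{}&2LM\big(\|\mathbf u_k-\mathbf x^*\|^2-\|\mathbf u_{k-1}-\mathbf x^*\|^2\big)\\&+2LM\|\hat{\mathbf x}_k-\mathbf u_{k-1}\|^2-2L\sum_{t\in I_k}\|\mathbf x_t-\mathbf z_{t-1}\|^2.\end{aligned}$$

Combine this with (12) and sum over $k$. ∎

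### B.3 Proof of Theorem 1

*Accuracy.* Combine Lemmas 2, 3 and 4. The terms $E$ cancel. The terms $V$ also cancel, because $\beta/4=\kappa+2L$. Since $L\le\kappa$ and $R\ge MN^2/2$, we obtain

$$\mathbb E\Big[F(\bar{\mathbf x})-F(\mathbf x^*)+\frac{\kappa R}2\|P\Pi\bar{\mathbf x}\|^2\Big]\le\frac{36\Lambda D}R+\frac{4LD^2}{N^2}+\frac{N\sigma^2}{2Lb}+\frac\varepsilon4.$$

The second and third terms on the right are each at most $\varepsilon/4$. For every $a\ge0$,

$$\Lambda a\le\frac{\kappa R}2a^2+\frac{\Lambda D}{2R}.$$

Finally, $37\Lambda D/R\le\varepsilon/4$. This proves (4).

*Oracle calls and rounds.* Assumption 1 gives $N\le5D\sqrt{L/\varepsilon}$ and $R\le150D/\delta+N^2\le175D/\delta$. A worker makes $N$ data accesses, draws $Nb$ samples and makes at most $R^2+1$ LO calls. All calls to $\operatorname{Dev}$ in one iteration share one pass up and down the tree, which takes at most $2\Delta$ rounds.

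*Bits.* The number of scalars exchanged for band $j$ is

$$Rn_j+d_j\Big\lfloor\frac{R-1}{p_j}\Big\rfloor\le R+3J\min\Big\{\frac{R^2w_j^2}{D^2},\frac{Rw_j\sqrt{d_j}}D\Big\}.$$

To check this, note that $p_j\le\min\{R,\,2D\sqrt{d_j}/w_j\}$. So $Rn_j$ is at most $R$ plus $2J$ times the displayed minimum. The snapshot term vanishes if $p_j=R$. Otherwise it is at most $Rw_j\sqrt{d_j}/D$, which is then the smaller entry of the minimum. Summing over $j$ gives $O(W)$ scalars.

Each scalar has expected absolute value at most $RD$. Also,

$$RD/h=20R^2\sum_jw_j/\delta=O(W^3).$$

Every transmitted integer therefore has expected absolute value $O(mW^3)$. An integer $a$ has a self-delimiting code of length $O(\log(2+|a|))$. By Jensen's inequality, each scalar costs $O(\log(mW))$ expected bits per edge. ∎

### B.4 From entropy to bands

For a compact set $K$, let $r_l(K)$ be the infimum of the radii $r$ such that at most $\exp(l)$ balls of radius $r$ cover $K$. The letter $C$ denotes absolute constants. We use the following standard facts [23].

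- **Contraction:** $w(AK)\le\|A\|\,w(K)$ for every linear map $A$.
- **Sudakov's inequality:** $r_l(K)\le Cw(K)/\sqrt l$ for $l\ge1$.
- **Maurey's lemma:** every point of $\operatorname{conv}S$ is within $\operatorname{diam}(S)/\sqrt n$ of an average of $n$ points of $S$.
- **Johnson–Lindenstrauss lemma:** for a finite set $S$ and $0<\eta\le1/2$, some linear map into dimension $O(\eta^{-2}\log(2|S|))$ preserves all squared distances in $S$ within a factor $1\pm\eta$.

We also use **Pisier's inequality** [20, Ch. 2]. Let $\|\cdot\|_\circ$ be a norm on $\mathbb R^l$, let $\gamma\sim N(0,I_l)$, and let $\phi$ be a measurable map into the unit ball of this norm. Then $T=\mathbb E[\phi(\gamma)\gamma^\top]$ satisfies $\mathbb E\|T\gamma\|_\circ\le C\log(2l)$.

**Lemma 5.** *Let $K\subset\mathbb R^n$ be compact and convex, and let $k\ge1$ be an integer. There is an orthogonal projection $Q$ of rank at most $2k$ such that*

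$$w((I-Q)K)\le C\,\Sigma_k(K),\qquad\text{where}\quad\Sigma_k(K):=\sum_{k<l\le n}\frac{\log(2l)}{\sqrt l}\,r_l(K).$$

*Proof.* We may assume $k<n$. Put $K'=K-K$, which contains a translate of $K$. Define the convex sets

$$\mathcal M=\{A:0\preceq A\preceq I,\ \operatorname{tr}(I-A)\le k\},\qquad\mathcal T=\{\mathbb E[\phi(\gamma)\gamma^\top]:\phi:\mathbb R^n\to K'\text{ measurable}\}.$$

For $A\in\mathcal M$, we have $w(AK')=\sup_{T\in\mathcal T}\operatorname{tr}(AT)$. Let $\lambda_1(T)\ge\dots\ge\lambda_n(T)$ be the eigenvalues of $(T+T^\top)/2$. By the minimax theorem,

$$\min_{A\in\mathcal M}w(AK')=\sup_{T\in\mathcal T}\min_{A\in\mathcal M}\operatorname{tr}(AT)\le\sup_{T\in\mathcal T}\sum_{l>k}\lambda_l(T).\tag{14}$$

Fix $T$ and $l$ with $\lambda_l>0$. Let $Q_l$ project onto the span of the first $l$ eigenvectors, and let $T'=Q_lTQ_l$, viewed as a map on that span. Then $\langle T'u,u\rangle\ge\lambda_l\|u\|^2$, so $|\det T'|\ge\lambda_l^l$.

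With $\gamma'=Q_l\gamma$, we can write $T'=\mathbb E[\phi'(\gamma')\gamma'^\top]$, where

$$\phi'(\gamma')=\mathbb E[Q_l\phi(\gamma)\mid\gamma']\in Q_lK'.$$

Since $T'$ is invertible, the symmetric set $Q_lK'$ spans the subspace and is the unit ball of a norm. By Pisier's and Markov's inequalities, $T'\gamma'\in C\log(2l)\,Q_lK'$ with probability at least $1/2$.

We now compare volumes. The density of $T'\gamma'$ is at most $(2\pi\lambda_l^2)^{-l/2}$. For any $r>r_l(K)$, the set $Q_lK'$ is covered by $\exp(2l)$ balls of radius $2r$. The Euclidean unit ball has volume at most $(2\pi e/l)^{l/2}$. Hence

$$\frac12\le\Big(\frac{C\log(2l)\,r}{\lambda_l\sqrt l}\Big)^l,\qquad\text{and so}\qquad\lambda_l\le\frac{C\log(2l)}{\sqrt l}\,r_l(K).$$

By (14), some $A\in\mathcal M$ has $w(AK')\le C\Sigma_k(K)$. At most $2k$ eigenvalues of $A$ are below $1/2$. Let $Q$ project onto their eigenvectors. Then $I-Q=A'A$ for a map $A'$ with $\|A'\|\le2$, and contraction finishes the proof. ∎

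**Lemma 6.** *Let $K$ be compact and convex with diameter at most $D$. Let $\rho>0$ and $B,\Gamma\ge1$, and suppose that*

$$\Sigma_k(K)\le\Gamma\rho B/\sqrt k\quad\text{for all integers }1\le k\le B.$$

*Then $K$ has a system of $J\le2+\log_2B$ bands, summing to the identity, with*

$$\sum_j\min\Big\{\frac{w_j^2}{\rho^2},\frac{w_j\sqrt{d_j}}\rho\Big\}=O\Big(\frac D\rho+(J\Gamma+\Gamma^2)B\Big).$$

*Proof.* Let $j_*=\lfloor\log_2B\rfloor$. For $0\le j\le j_*$, let $Y_j$ be the sum of the ranges of the projections given by Lemma 5 for $k=1,2,4,\dots,2^j$. The bands are $Y_0$, the spaces $Y_j\cap Y_{j-1}^\perp$ for $1\le j\le j_*$, and $Y_{j_*}^\perp$. We omit any that are zero.

The first band has dimension at most two and contributes at most $2D/\rho$.

The band $Y_j\cap Y_{j-1}^\perp$ has dimension at most $2^{j+1}$. By contraction, the projection of $K$ onto it has width at most $C\Gamma\rho B\,2^{-j/2}$. It contributes $O(\Gamma B)$ through the second entry of the minimum.

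On the last band, the width is at most $C\Gamma\rho\sqrt B$. It contributes $O(\Gamma^2B)$ through the first entry.

Any width bound that exceeds $D\sqrt{d_j}$ can be replaced by that number. ∎

Lemma 5 involves arbitrarily small scales, while $\overline H(\rho)$ controls only scales above $\rho$. The next lemma removes the small scales.

**Lemma 7.** *Let $\mathcal X$ be compact and convex with diameter at most $D$. Let $0<\rho\le D$ and $B=\overline H(\rho)$. There are a $\rho$-net $S\subseteq\mathcal X$ with $\ln|S|\le B$ and a linear map $\Phi$ such that*

$$\big|\,\|\Phi(y-y')\|^2-\|y-y'\|^2\,\big|\le\rho^2\quad\text{for all }y,y'\in\operatorname{conv}S,\tag{15}$$

*and $K=\Phi(\operatorname{conv}S)$ satisfies $\Sigma_k(K)\le C\log^3(2B)\,\rho B/\sqrt k$ for $1\le k\le B$.*

*Proof.* Let $S$ be a smallest $\rho$-net. Apply the Johnson–Lindenstrauss lemma with $\eta=\rho^2/(2D^2)$. Since $D/\rho\le B$, the target dimension is $n=O(B^5)$.

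By (13), the map $\Phi$ changes the inner product of any two elements of $S-S$ by at most $\rho^2$. Taking convex combinations gives (15). In particular, $\operatorname{diam}K\le\sqrt2D$.

*Large scales.* For $r=\rho\max\{1,B/l\}$, the definition of $B$ gives $H(r)\le l$. Thus $\operatorname{conv}S$ splits into at most $\exp(l)$ pieces of diameter at most $2r$. By (15),

$$r_l(K)\le3\rho\max\{1,B/l\}.\tag{16}$$

*Small scales.* Let $\pi$ map each point of $\mathcal X$ to a nearest point of $S$, and define

$$S'=\Big\{\frac{a+a'}2-\pi\Big(\frac{a+a'}2\Big):a,a'\in S\Big\}.$$

Then $\ln|S'|\le2B$. By convexity of $\mathcal X$ and (15), the elements of $\Phi S'$ have norm at most $\sqrt2\rho$. Hence $w(\Phi S')\le C\rho\sqrt B$.

We claim that every average of $2^\nu$ points of $S$ lies in $S+\nu\operatorname{conv}S'$. This is clear for $\nu=0$. For the inductive step, write the averages of the two halves as $a+u$ and $a'+u'$, with $a,a'\in S$ and $u,u'\in\nu\operatorname{conv}S'$. Then use $(a+a')/2\in S+S'$.

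Take $\nu=\lceil\log_2(2nB^2)\rceil=O(\log(2B))$. By Maurey's lemma, every point of $K$ is within $\rho/\sqrt n$ of $\Phi S+\nu\operatorname{conv}(\Phi S')$.

For $2B\le l\le n$, we have $|S|\le\exp(l/2)$. Cover the second summand by $\exp(l/2)$ balls, using Sudakov's inequality. This gives

$$r_l(K)\le C\log(2B)\,\rho\sqrt{B/l}.\tag{17}$$

By (16), this bound also holds for $B\le l\le2B$.

Finally, use (16) for $l\le B$ and (17) for $l>B$:

$$\Sigma_k(K)\le C\log(2B)\Big(\rho B\sum_{l>k}l^{-3/2}+\log(2B)\,\rho\sqrt B\sum_{l\le n}\frac1l\Big).$$

The claim follows because $\sqrt B\le B/\sqrt k$ for $k\le B$. ∎

### B.5 Main results

**Proof of Theorem 2(a).** Apply Lemma 7 with $\rho=\delta/3$. Replace the set of worker $i$ by the compact convex set

$$\mathcal Z_i=\{(x,\Phi y):x\in\mathcal X_i,\ y\in\operatorname{conv}S,\ \|x-y\|\le\rho\},$$

and let $f_i$ depend only on $x$. These sets lie in $\mathcal X\times K$. After a common translation, they lie in a centered ball of diameter $3D$. Each worker can minimize linear functions over $\mathcal Z_i$ without communication or data access.

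Place in the second component the bands that Lemma 6 gives for $K$, with $\Gamma=C\log^3(2B)$. Then $P$ is the projection onto that component. Apply Theorem 1 with diameter $3D$, penalty $3\Lambda$ and accuracy $\varepsilon/3$. The resulting tolerance is $\rho/3$, so Lemma 6 gives $W=O(B\log^7(2B))$.

Let $x^*$ solve (1), and use the comparator $(x^*,\Phi\pi(x^*))$ at every worker. The outputs $(x^{(i)},\Phi y^{(i)})\in\mathcal Z_i$ satisfy

$$\mathbb E\big[F(\mathbf x)-f^*+\Lambda\|\Pi\Phi\mathbf y\|\big]\le\varepsilon/3.$$

We have $\|\Pi\mathbf y\|^2=\frac1{2m^2}\sum_{i,i'}\|y^{(i)}-y^{(i')}\|^2$, and likewise for $\Phi\mathbf y$. Thus (15) gives

$$\|\Pi\mathbf x\|\le\|\Pi\mathbf y\|+\rho\le\|\Pi\Phi\mathbf y\|+2\rho.\tag{18}$$

Since $2\Lambda\rho=2\varepsilon/3$, the point $\mathbf x$ is an $\varepsilon$-solution. ∎

**Proof of Theorem 2(b).** The hypothesis gives $r_l(\mathcal X)\le\delta(B/l)^{1/\alpha}$. Since $1/2+1/\alpha>1$, for $1\le k\le B$ we have

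$$\Sigma_k(\mathcal X)\le C_\alpha\log(2k)\,\delta\sqrt k\,(B/k)^{1/\alpha}\le C_\alpha\log(2B)\,\frac{\delta B}{\sqrt k}.$$

The last step uses $\alpha\ge1$. Apply Lemma 6 to $\mathcal X$ with $\rho=\delta$. Its bands are valid for every $\mathcal X_i\subseteq\mathcal X$. Since $D/\delta\le B$, formula (5) gives the claim. ∎

**Proof of Theorem 3.** Let $\mathcal P\subseteq\mathcal X$ be a maximal set with pairwise distances greater than $12\delta$. Then $\ln|\mathcal P|\ge H(12\delta)$. Draw $p$ uniformly from $\mathcal P$, and let all losses be zero.

Give a group $\mathcal I$ of $\lfloor m/2\rfloor$ workers the set $\mathcal X$, and give the other workers the set $\{p\}$. Both groups have at least $m/3$ members. Applying the triangle inequality through the network mean gives

$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\|x^{(i)}-p\|\le\frac3m\sum_{i=1}^m\|(\Pi\mathbf x)^{(i)}\|\le3\|\Pi\mathbf x\|.$$

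An $\varepsilon$-solution has $\mathbb E\|\Pi\mathbf x\|\le\delta$. Let $q_i$ be the probability that $\|x^{(i)}-p\|>6\delta$. By Markov's inequality, the mean of $q_i$ over $\mathcal I$ is at most $1/2$.

Worker $i\in\mathcal I$ can therefore identify $p$ with error probability at most $q_i$. Its input and its random bits are independent of $p$. Given those random bits, its possible received strings form a prefix-free set, so their expected length is at least their entropy.

By Fano's inequality, this expected length is at least $(1-q_i)\log_2|\mathcal P|-1$. Sum over $\mathcal I$, and choose a value of $p$ whose cost is at least the average. ∎

**Proof of Corollary 2.** Since $A\ge1$ and $\alpha\ge1$, we have $\overline H(\delta/3)\le2A(3D/\delta)^\alpha$. The hypotheses also show that $H(\delta)$ and $H(12\delta)$ are both of order $A(D/\delta)^\alpha$. A spanning tree has $m-1$ edges, so Theorems 2(a) and 3 give the result. ∎

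**Proof of Corollary 3.** Construct the sets $\mathcal Z_i$ as in the proof of Theorem 2(a), now with $\rho=\varepsilon/(8G)$. Append a private coordinate $a$ subject to

$$\big(f_i(x)-\min_{\mathcal X}f_i\big)/G\le a\le D.$$

Replace $f_i$ by the affine function $Ga+\min_{\mathcal X}f_i$. The new sets are compact and convex, and they lie in a known ball of diameter $4D$.

Keep the bands in the component $\Phi y$. Apply Theorem 1 with diameter $4D$, $\Lambda=2G$, $L=\Lambda/(4D)$ and accuracy $\varepsilon/8$. In the comparator, each worker takes its smallest feasible $a$. This is permitted because $P$ vanishes on that coordinate. Together with (18), the guarantee (4) gives

$$\mathbb E\big[F(\mathbf x)-f^*+2G\|\Pi\mathbf x\|\big]\le\varepsilon/8+4G\rho=5\varepsilon/8.$$

Let $f=\frac1m\sum_if_i$. By the Lipschitz property,

$$\frac1m\sum_if(x^{(i)})\le F(\mathbf x)+2G\|\Pi\mathbf x\|.$$

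A worker $i$ chosen uniformly with the shared randomness broadcasts $\pi(x^{(i)})$. This costs $O(\overline H(\rho))$ bits per tree edge and adds at most $G\rho=\varepsilon/8$ to the error. The upper bound follows.

For the lower bound, repeat the proof of Theorem 3 with $\delta=\varepsilon/G$. Take $f_i=0$ on $\mathcal I$ and $f_i(x)=G\|x-p\|$ elsewhere. A common output with expected suboptimality at most $\varepsilon$ has expected distance at most $2\delta$ from $p$, so the same argument applies. ∎
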